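# Approximating Optimal Values of Free-Choice Stochastic Decision Petri Nets: TOWER-Complete with Pure Cells, Impossible with Mixed Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic decision Petri net, a controller switches off transitions in order to maximise one-time rewards. We study adaptive policies on free-choice nets that may be cyclic and unbounded. If each cell is entirely controllable or entirely uncontrollable, the optimal value can be approximated for rewards of either sign, and this problem is TOWER-complete. Hardness holds for unit rates, one rewarded place and any fixed error below 1/2. It extends to control-state reachability in single-sided VASS Markov decision processes. Thus coverability, which is elementary with decisions alone or with chance alone, becomes non-elementary to approximate when both are present. If three cells may contain transitions of both kinds, no algorithm approximates the optimal value within any fixed error below 1/2.

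## 1 Introduction

Markov decision processes (MDPs) describe systems in which decisions alternate with random events. When such a system creates and consumes resources, a Petri net is a natural description of it. Wittbold, Bernemann, Heckel, Heindel and König [20] introduced stochastic decision Petri nets (SDPNs) for this purpose. A controller watches the net, deactivates controllable transitions, and is paid according to the set of places that are ever marked.

The semantics in [20] covers arbitrary nets and adaptive policies. Its complexity results concern constant policies and runs of polynomial length, chiefly in safe acyclic free-choice nets. Infinite runs and adaptive policies are both left for future work.

Here we allow both, together with unbounded places, and keep the free-choice condition. The neighbouring problems all have elementary complexity. Without chance, marking a place is the coverability problem, which is EXPSPACE-complete [13,17]. With an adversary who picks control states, it is 2EXPTIME-complete [6]. Without decisions, a coverable place can always be marked by a run of doubly exponential length [17], so enumerating runs as in [1] approximates the probability of marking it in elementary time.

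Our main result is that no elementary bound survives when decisions and chance are combined. Call a free-choice net *pure* if none of its cells contains both controllable and uncontrollable transitions. Approximating the optimal value of a pure net is TOWER-complete (Theorem 4.11). The lower bound needs only fair coins and one rewarded place, and it separates values near 0 from values near 1. It rests on two constructions: a lottery with tower-sized odds at which cheating does not pay, and a barrier that can only be crossed after exponentially many attempts. The upper bound allows negative rewards, and hence goals such as marking one place while avoiding another.

Purity cannot be dropped. With three mixed cells, it is undecidable whether the value is near 0 or near 1 (Theorem 5.2). A mixed cell makes it matter what the controller knows when the cell fires, so races between concurrent transitions become observable even in a free-choice net.

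Longer arguments are outlined where they occur and proved in full in the appendix.

## 2 Preliminaries

We put $\tau_0=1$ and $\tau_{h+1}=2^{\tau_h}$.

*Complexity Classes:* TOWER consists of the problems solvable in time $\tau_{e(n)}$ for an elementary function $e$. Completeness refers to elementary reductions [18]. Deterministic two-counter machines simulate Turing machines with elementary overhead [15]. Hence, given such a machine with zero initial counters and $n$ in unary, it is TOWER-hard to distinguish halting within $\tau_n$ steps from never halting.

*Stochastic Decision Petri Nets:* An SDPN [20] has places $P$, transitions $T$, positive rates $\Lambda(t)$, an initial marking $m_0$, controllable transitions $C\subseteq T$ and rewards $R(Q)$ for $Q\subseteq P$. Rates and rewards are rational, numbers are written in binary, and $R$ is listed on its support.

In each step, a *policy* $\pi$ deactivates a subset of $C$, depending on the history. One of the remaining enabled transitions then fires, with probability proportional to its rate. If there is none, the marking stays unchanged. Let $\mathit{pl}$ be the set of places ever marked, and define
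$$V(Q)=\sum_{Q'\subseteq Q}R(Q'),\qquad \mathbb V^\pi=\mathbb E^\pi[V(\mathit{pl})],\qquad \mathrm{val}(N)=\sup_\pi\mathbb V^\pi .$$

A *state* is a pair $(m,Q)$ of the current marking and the set of places marked so far, including those of $m$. A policy is *positional* if it depends only on the state, as in [20]. All our results also hold for positional policies. For pure nets this follows from Lemma 4.2. For one rewarded place it follows from Ornstein's theorem [16]: in a countable MDP, positional policies come arbitrarily close to the optimal probability of reaching a set.

A net is *free-choice* if all arcs have weight one and any two pre-sets are equal or disjoint. A *cell* is a maximal set of transitions with the same pre-set. It is *random* if it is disjoint from $C$, and *mixed* if it meets both $C$ and $T\setminus C$. A *pure net* is a free-choice SDPN without mixed cells. A net is *simple* if all rates are 1, there is one initial token, and the only nonzero reward is $R(\{p\})=1$ for one place $p$.

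We study the approximate form of the policy problem of [20]:

- **GAP:** Given $N$ and rationals $\theta$ and $\eta>0$ with $|\mathrm{val}(N)-\theta|\ge\eta$, decide whether $\mathrm{val}(N)>\theta$.

*Probabilistic Estimates:* Besides Chebyshev's inequality, we use three standard facts.

- A nonnegative supermartingale starting at $\Psi_0$ ever reaches $a$ with probability at most $\Psi_0/a$ (maximal inequality).
- A binomial variable with mean $\mu$ is at most $\mu-t$ with probability at most $e^{-t^2/(2\mu)}$ (Chernoff).
- A $\pm1$ walk whose down steps are $\gamma>1$ times as likely as its up steps, started at 1, reaches $h$ before 0 with probability $(\gamma-1)/(\gamma^h-1)$ (gambler's ruin).

## 3 Coin programs as stochastic decision Petri nets

We describe the nets of our reductions by programs.

**Definition 3.1.** A *coin program* is a finite flow graph over counters that are initially zero. Its instructions are:

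- the increment $x{+}{+}$;
- the decrement $x{-}{-}$, which blocks the run if $x=0$;
- a branch chosen by the controller;
- a branch chosen by a fair coin, called *flip*;
- *accept*.

Its value is the supremum, over the controller's strategies, of the probability of accepting.

Coin programs have no zero tests. They are *1-VASS-MDPs* in the sense of [2], that is, single-sided ones: random steps change only the control state.

**Lemma 3.2.** *A coin program can be translated in polynomial time into a simple pure net with the same value.*

*Proof.* Take a place for each instruction and each counter. Mark the first instruction and reward *accept*. An increment is one uncontrollable transition, a flip is two uncontrollable transitions, and a choice is two controllable ones. For a decrement of $x$ at instruction $\ell$, add a place $x_\ell$, a controllable transition from $x$ to $x_\ell$, and an uncontrollable transition from $\{\ell,x_\ell\}$ to the next instruction. This net is simple and pure.

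A policy can follow any strategy by moving a token to $x_\ell$ only when it is needed. Conversely, read the total number of tokens on $x$ and all places $x_\ell$ as the value of $x$. Flips are fair under every policy, so each policy yields a possibly randomised strategy that is at least as good. ∎

A flip-free fragment *weakly computes* a number if it can output that number and can never output more. Sums, products, $\lfloor x/2\rfloor$ and $2^x$ are weakly computable by the classical transfer loops [14]. These functions are monotone, so the fragments compose. Hence the value of an expression over these operations and the constant 1 is weakly computed by a fragment of linear size. For such a value $s$ we use three macros.

- **loop $\le s$: body.** A private counter $u$ is weakly initialised to $s$ once. Each iteration moves a token from $u$ to a helper counter. After the loop, the controller may move tokens back. Thus each use has at most $s$ iterations.
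- **loop $\le x$: body**, for a counter $x$ that the body does not change. This is the same macro with $x$ in place of $u$. Tokens left in the helper are counted as part of $x$.
- **$x$ has cap $s$.** A complement $\bar x$ is weakly initialised to $s$. It is decremented before each $x{+}{+}$ and incremented after each $x{-}{-}$. Thus $x+\bar x\le s$.

These upper bounds hold under all strategies. The strategies that we construct always initialise exactly and move all tokens back, so they can attain the bounds.

## 4 Complexity analysis for pure nets

### 4.1 An algorithm for arbitrary rewards

Let $N$ be pure. After an affine change of the payoff we may assume $0\le V\le1$. Let $\rho$ be the smallest rate divided by the sum of all rates.

With negative rewards, additional tokens can be harmful. We first reduce to a problem in which they are not. A *move* is a controllable transition or a random cell. Executing an enabled random cell fires one of its transitions, with probability proportional to its rate.

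**Definition 4.1.** A set $Z\subseteq P$ *seals* the state $(m,Q)$ if

- $P\setminus Q\subseteq Z$, and $m$ is zero on $Z$;
- every uncontrollable transition with a post-place in $Z$ has a pre-place in $Z$.

In the *stopping problem*, a player executes enabled moves one at a time and may stop at any time. Stopping in $s=(m,Q)$ pays $g(s)=V(Q)$ if $s$ is sealed, and $g(s)=0$ otherwise. Never stopping pays 0. Let $U$ be the optimal value.

The value $U^\kappa$ is defined likewise, but payment requires a sealing set whose adjacent transitions have each fired fewer than $\kappa$ times.

An uncontrollable transition that is enabled in a sealed state has no pre-place in $Z$, and hence no post-place in $Z$. Firing it preserves both $Q$ and the seal.

**Lemma 4.2.** *Let $N$ be pure, $0<\eta<1$, $\Gamma=\lceil4|T|(|T|+1)/(\rho\eta)\rceil$ and $\kappa=\Gamma^{|T|+1}$. Then*
$$U^\kappa\le U\le\sup_{\pi\text{ positional}}\mathbb V^\pi\le\mathrm{val}(N)\le U^\kappa+\eta .$$

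*Proof sketch.* Random cells commute with all other moves, so the power to schedule them is worth nothing. Moreover, a random cell that fires very often supplies many tokens to all its post-places. The places that receive few tokens and end up empty therefore form a seal with high probability. See Appendix A.1. ∎

A *monotone stopping problem* has a finite set $Y$ of control states and $d$ counters. Each control state offers finitely many moves. A move requires certain counters to be positive, and each of its outcomes has probability at least $\rho$. An outcome sets the control state and changes each counter by at most one, decreasing only required counters. Stopping pays an amount in $[0,1]$ that depends only on the control state.

**Lemma 4.3.** *For $\delta>0$, put $H_{-1}=1$, $b_d=|Y|\,H_{d-1}^{\,d}$ and $H_d=H_{d-1}+b_d\lceil\rho^{-b_d}/\delta\rceil$. From any state of a monotone stopping problem with $d$ counters, allowing only $H_d$ moves lowers the optimal value by at most $(d+1)\delta$.*

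*Proof sketch.* We follow Rackoff's induction [17]. A counter that reaches $H_{d-1}$ can be ignored, and until then the process runs in a finite MDP. See Appendix A.2. ∎

**Proposition 4.4.** *For pure nets with arbitrary rewards, $\mathrm{val}(N)$ can be approximated within a given error in tower time. In particular, GAP for pure nets is in TOWER.*

*Proof.* Record in the control state how often each transition has fired, truncated at $\kappa$. This record determines $Q$. It also determines the marking of each place whose adjacent transitions have fired fewer than $\kappa$ times. Hence $U^\kappa$ is the value of a monotone stopping problem with $|Y|=(\kappa+1)^{|T|}$ and $d=|P|$.

Take $\delta=\eta/(d+1)$ and compute the value for $H_d$ moves by backward induction. By Lemmas 4.2 and 4.3, the result is within $2\eta$ of $\mathrm{val}(N)$. The running time is a tower of height $O(d+1)$ over a polynomial in the input size. ∎

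### 4.2 Lotteries with tower-sized odds

Weak computation lets us limit the controller to a huge number of tokens. The difficulty of the lower bound is to make the controller *need* that many. We do so with a bank in which large coins are changed into small ones deterministically, while small coins are changed into large ones only by lottery.

Fix a level $j\ge4$ and put
$$q=\tau_1\tau_2\cdots\tau_j,\qquad M=q^{16},\qquad K=q^{14},\qquad B=q^9,\qquad \varepsilon=1/K,\qquad k=16j .$$
We write $q_j$ and $M_j$ when the level varies. The number $q$ is a power of two, and
$$1000j\le q\le\tau_j^2,\qquad \varepsilon M=q^2,\qquad 2K(k+1)\le M/10. \tag{1}$$

Let $r_1,\dots,r_k$ be the sequence $\tau_1,\dots,\tau_j$ repeated sixteen times. Then either $r_i=2$ or $r_i=2^{r_{i-1}}$. Put $n_i=r_1\cdots r_i$, so that $n_0=1$ and $n_k=M$.

**Definition 4.5.** The *bank* has counters $c_0,\dots,c_k$. A token of $c_i$ is *worth* $1/n_i$, and the *wealth* is $W=\sum_i c_i/n_i$. The counter $c_0$ has cap $3M/2+2K$, and each other $c_i$ has cap $2Kn_i$. Each $c_i$ is weakly initialised to $Kn_i$. The bank is in *standard state* if $c_i=Kn_i$ for all $i$.

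The test *edge* runs "loop $\le\log_2K$: flip" and passes if some flip is heads. The operations of the bank are as follows, where $1\le i\le k$ and Drop also allows $i=0$.

| Operation | Code |
|---|---|
| Drop$(i)$ | $c_i{-}{-}$ |
| Change$(i)$ | $c_0{-}{-}$; loop $\le n_i$: $c_i{+}{+}$ |
| Bet | $c_0{-}{-}$; if a flip is heads and *edge* passes, add 2 to $c_0$ |
| Lottery$(i)$, $r_i=2$ | $c_i{-}{-}$; if a flip is heads and *edge* passes, $c_{i-1}{+}{+}$ |
| Lottery$(i)$, $r_i>2$ | $c_i{-}{-}$; $c_{i-2}{-}{-}$; loop $\le r_{i-1}$: ($c_{i-1}{+}{+}$; flip); if all these flips were heads and *edge* passes, $c_{i-1}{+}{+}$ |
| Earn$(x)$ | $c_0{-}{-}$; loop $\le x$: $c_k{+}{+}$ |

The test *edge* passes with probability at most $1-\varepsilon$, with equality if its loop is run in full. All constants have expressions of size polynomial in $j$. For instance, $\log_2K=14(\tau_0+\dots+\tau_{j-1})$.

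**Example 4.6.** In Lottery$(3)$ the stake is one token of $c_3$, and the prize is one token of $c_2$, worth sixteen times as much. The player also deposits a token of $c_1$, which is refunded as four tokens of $c_2$, one per flip. The prize is meant to require four heads. A player may leave after three heads and try for the prize, but then forfeits a refund of the same worth.

The next two lemmas show that $M$ is the break-even point of Earn.

**Lemma 4.7.** *Consider any operation, except an Earn$(x)$ whose loop starts with $x>M$. Let $\Delta$ be the change of $W$, taken as $-\infty$ if the operation is not completed. Under any strategy and given any history, $\mathbb E[e^{\varepsilon\Delta}]\le1$.*

*Proof.* For Drop, Change and these instances of Earn we have $\Delta\le0$.

For Bet, put $a=1$ and $u=2$. For Lottery$(i)$, put $a=1/n_i$ and $u=1/n_{i-1}$. We claim that $\Delta\le-a+u\mathbf 1_E$ for an event $E$ of probability at most $(1-\varepsilon)a/u$. This is clear for Bet and for $r_i=2$.

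If $r_i>2$, the deposit is worth $r_{i-1}$ tokens of $c_{i-1}$. A player who leaves the loop early receives at most $r_{i-1}$ such tokens, prize included. Receiving $r_{i-1}+1$ requires $r_{i-1}$ heads and a passed test. This has probability at most $(1-\varepsilon)/r_i$, which proves the claim.

Since $u\le2$, we have $e^{\varepsilon u}-1\le\varepsilon u/(1-\varepsilon u/2)\le\varepsilon u/(1-\varepsilon)$. Therefore $\mathbb E[e^{\varepsilon\Delta}]\le e^{-\varepsilon a}(1+\varepsilon a)\le1$. ∎

**Lemma 4.8.** *Suppose the bank is in standard state, and Earn can run $3M/2$ iterations whenever $c_0\le2K$. Then there is a strategy, called a round, that uses Earn $4B$ times and, with probability at least $1-e^{-q^3}$, ends in standard state with one additional token in $c_0$.*

*Proof sketch.* Earn turns worth $4B$ in $c_0$ into worth $6B$ in $c_k$. A fixed schedule of lotteries carries this amount, and all deposits, back up to $c_0$. Part of the profit covers the losses from *edge* and the fluctuations. See Appendix A.3. ∎

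The sixteen repetitions make $M$ much larger than the reserve $K$ that a round needs. The barrier below depends on this.

### 4.3 Hardness of approximation

Consider a program fragment with an input counter, an output counter and private counters that it initialises itself. It has *type* $(a,b)\to(a',b')$ *with error* $\delta$ if both of the following hold.

- On input at most $a$, every strategy finishes with output above $a'$ with probability at most $\delta$.
- On input at least $b$, some strategy finishes with output at least $b'$ with probability at least $1-\delta$.

Fragments of matching types compose, and their errors add.

The *amplifier* $\mathcal A_j$ has input $x$ and its own bank of level $j$. The controller repeatedly picks Drop, Change, Bet, Lottery, Earn$(x)$ or the sale "$c_0{-}{-}$; $\mathit{out}{+}{+}$". It may finish between any two operations.

**Lemma 4.9.** *$\mathcal A_j$ has type $(M,\,3M/2)\to(M,\,2^{9q^2})$ with error $2^{-q}$.*

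*Proof.* Let $x\le M$. By Lemma 4.7, $e^{\varepsilon(W+\mathit{out})}$ is a supermartingale, if we set it to 0 when the run blocks. Initially $W\le M/20$ by (1). The maximal inequality bounds the probability of $\mathit{out}>M$ by $e^{-0.95q^2}\le2^{-q}$.

Let $x\ge3M/2$. Play $2^{9q^2}$ rounds and sell one token after each. This fails with probability at most $2^{9q^2}e^{-q^3}\le2^{-q}$. ∎

The *barrier* $\mathcal B_j$ has input $z$ and its own bank of level $j$. The controller repeatedly picks Drop, Change, Bet, Lottery or "$z{-}{-}$; Earn$(\bar c_0)$". To finish, it leaves this loop and moves tokens from $c_0$ to the output.

**Lemma 4.10.** *$\mathcal B_j$ has type $(2^{q^2/4},\,2^{9q^2})\to(M,\,3M/2)$ with error $2^{-q}$.*

*Proof sketch.* Earn now reads the complement of $c_0$, so it is profitable only while $W\le0.6M$. The remaining way to $M$ must be covered by luck, which has probability $e^{-\Theta(\varepsilon M)}$ per attempt. Each new attempt costs input tokens. Rounds are reliable enough to survive the required number of attempts. See Appendix A.4. ∎

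An amplifier of level $j+1$ followed by a barrier of level $j$ thus lowers a threshold by one exponential. Iterating this gives our main result.

**Theorem 4.11.** *Fix $0<\eta<1/2$. For coin programs, and for simple pure nets, it is TOWER-hard to distinguish value at least $1-\eta$ from value at most $\eta$. Hence GAP for pure nets is TOWER-complete.*

*Proof.* By (1), $M_{j+1}\le\tau_{j+1}^{32}=2^{32\tau_j}\le2^{q_j^2/4}$. Also $q_{j+1}\ge q_j$. So the composition $\mathcal A_{j+1};\mathcal B_j$ has type
$$(M_{j+1},\,3M_{j+1}/2)\to(M_j,\,3M_j/2)$$
with error $2\cdot2^{-q_j}$. Choose a constant $j_0\ge4$ with $\sum_{j\ge j_0}2\cdot2^{-q_j}\le\eta$.

Take a two-counter machine that either halts within $\tau_n$ steps or never halts. Let $J=\max(n+2,\,j_0+1)$ and $s=2^{\tau_{J-2}/2}$. Then $s\ge\tau_n$ and $s^2=\tau_{J-1}$.

We build a flip-free fragment $\mathcal F$ that simulates the machine with both counters capped at $s$. A counter $t$ is weakly initialised to $s$. The controller may take the zero branch of a test on $x$ by executing
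$$t{-}{-};\quad\text{loop}\le\bar x:\ y{+}{+}.$$
After reaching the halting state, it may repeat "$t{-}{-}$; loop $\le s$: $y{+}{+}$".

Always $y\le s^2$. Equality forces $\bar x=s$, and hence $x=0$, at every zero branch. So the simulation can end with $y=\tau_{J-1}$ exactly when the machine halts. Finally, $\mathcal F$ weakly computes $2\cdot2^y\cdot(M_J/\tau_J)$, where the last factor is a product of tower numbers. If the machine halts, $\mathcal F$ can output $2M_J$. Otherwise it outputs at most $M_J$.

Now form the program
$$\mathcal F;\ \mathcal A_J;\ \mathcal B_{J-1};\ \mathcal A_{J-1};\ \mathcal B_{J-2};\ \dots;\ \mathcal A_{j_0+1};\ \mathcal B_{j_0},$$
followed by $M_{j_0}+1$ decrements of the last output and by *accept*. Its value is at least $1-\eta$ if the machine halts, and at most $\eta$ otherwise. Since $M_{j_0}$ is a constant, the program is built in polynomial time. Lemma 3.2 and Proposition 4.4 complete the proof. ∎

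**Corollary 4.12.** *Approximating the optimal probability of reaching a control state in a 1-VASS-MDP, with the dimension part of the input, is TOWER-complete for every fixed error strictly between 0 and $1/2$.*

*Proof.* Coin programs are 1-VASS-MDPs, which gives hardness. For membership, split all counter updates into unit steps, at exponential cost. Pay 1 for stopping in the target state and apply Lemma 4.3. ∎

## 5 Undecidability for nets with mixed cells

We extend the translation of Lemma 3.2 by *probed counters*. Tokens of such a counter $x$ are consumed only by one mixed cell with pre-set $\{x,\mathit{req}_x\}$. This cell has an uncontrollable transition leading to an ordinary counter $u_x$, and a controllable one leading to an ordinary counter $v_x$. We also add a place $\mathit{toss}$ with two uncontrollable transitions, leading to ordinary counters $\mathit{head}$ and $\mathit{tail}$. All rates are 1, and the net remains free-choice.

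Increments of $x$ are as before. A decrement of $x$ marks $\mathit{req}_x$ and then takes a token from $u_x$ or $v_x$. The new instruction *probe*$(x)$ has four steps.

1. A single transition marks both $\mathit{req}_x$ and $\mathit{toss}$.
2. Take a token from $\mathit{head}$ or $\mathit{tail}$.
3. Increment $x$.
4. Take a token from $u_x$ or $v_x$.

The probe *succeeds* if the tokens taken are $(\mathit{head},v_x)$ or $(\mathit{tail},u_x)$. At each "or", the controller can wait until it sees which token has arrived. A completed probe leaves $x$ unchanged, and the auxiliary places are empty between instructions.

**Lemma 5.1.** *If $x=0$, the best success probability of probe$(x)$ is $3/4$. If $x>0$, every policy succeeds with probability at most $2/3$.*

*Proof.* Suppose the coin falls before the mixed cell fires. Given heads, the cell produces $v_x$ with probability at most $1/2$, because its other transition cannot be deactivated. So the probe succeeds with probability at most $3/4$. If $x=0$, this order is forced, and activating the controllable transition exactly on heads attains $3/4$.

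If the mixed cell fires first, the coin is still fair, so the probe succeeds with probability at most $1/2$. For $x>0$, both cells are enabled after step 1. The mixed cell has rate at least 1 and the coin has rate 2, so the mixed cell fires first with probability at least $1/3$. This gives the bound $\frac13\cdot\frac12+\frac23\cdot\frac34=\frac23$. ∎

A probe errs with constant probability even when the counter is zero. A long simulation therefore cannot simply abort at a failed probe.

**Theorem 5.2.** *Fix $0<\eta<1/2$. For simple free-choice nets with three mixed cells, no algorithm distinguishes $\mathrm{val}(N)\ge1-\eta$ from $\mathrm{val}(N)\le\eta$.*

*Proof sketch.* The controller chooses a number $a$, takes on a debt proportional to $a$, and receives $a^2$ probes. Each claim that a counter is zero becomes a wager, fair if the claim is true and unfavourable otherwise. Each completed simulation of a two-counter machine earns a bonus. If the machine halts, the bonuses repay the debt. If it does not, false claims cancel the bonuses, and the fluctuations are too small to help. See Appendix A.5. ∎

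## 6 Conclusion

We have determined how hard it is to approximate the optimal value of a free-choice SDPN under adaptive control. The problem is TOWER-complete when each cell belongs either to the controller or to chance, and undecidable when three cells may be shared. Both lower bounds hold for unit rates and a single target place.

*Related Work:* The model is due to Wittbold et al. [20], who proved $\mathsf{NP}^{\mathsf{PP}}$-completeness for constant policies on safe acyclic free-choice nets. Markov decision Petri nets [4] separate the two kinds of choice by definition. Our commutation argument is close to the scheduler independence of free-choice workflow nets shown in [9].

The nearest work on unbounded systems is that of Abdulla et al. [2]. They prove that sure, almost-sure and limit-sure reachability are decidable and EXPSPACE-hard for 1-VASS-MDPs. Their limit-sure algorithm already removes counters one at a time. Approximation algorithms are known for one counter [5,8] and for systems without decisions [1,10]. Asymptotic running times of VASS MDPs are studied in [3]. We know of no published non-elementary lower bound for approximating coverability probabilities in 1-VASS-MDPs.

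Several of our tools come from elsewhere. Lemma 4.3 is Rackoff's induction [17] with one exponential per counter, as in Lazić and Schmitz [12]. Weak computation and complement counters are classical [11,13,14]. Certifying many zero tests by one total, as $\mathcal F$ does, resembles the technique of Czerwiński et al. [7]. Their TOWER lower bound checks the total with a final zero test, which coverability lacks. The chain of amplifiers and barriers takes over this role. Races serve as noisy zero tests in chemical reaction networks [19], where the racing reactions compete for a molecule. The racing cells in our probe share no place.

*Future Work:* Our bounds do not match in how the height of the tower depends on the number of places. We have also not treated nets with only one or two mixed cells, or exact comparison of the value of a pure net with a threshold.

## A Proofs

### A.1 Proof of Lemma 4.2

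The first and third inequalities are immediate.

*Second inequality.* Write $E_af(s)$ for the expectation of $f$ after executing the move $a$ in state $s$. Let a random cell $\mathbb C$ and another move $a$ both be enabled. By purity they lie in different cells, so their pre-sets are disjoint. Neither disables the other, and $E_aE_{\mathbb C}f(s)=E_{\mathbb C}E_af(s)$.

Fix $0<\beta<1$ and define
$$f_0=g,\qquad f_{n+1}=\max\{g,\ \beta\max_aE_af_n\},$$
where $a$ ranges over the enabled moves. The $f_n$ increase to a function $f$ with $f=\max\{g,\beta\max_aE_af\}$.

We claim that $f_n\le E_{\mathbb C}f_n$ wherever a random cell $\mathbb C$ is enabled. For $f_0=g$, this holds because uncontrollable transitions preserve seals and leave $Q$ unchanged in sealed states. For the induction step, we bound each term of the maximum:
$$g\le E_{\mathbb C}g\le E_{\mathbb C}f_{n+1},\qquad \beta E_{\mathbb C}f_n\le E_{\mathbb C}f_{n+1},$$
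and, for $a\ne\mathbb C$,
$$\beta E_af_n\le\beta E_aE_{\mathbb C}f_n=E_{\mathbb C}(\beta E_af_n)\le E_{\mathbb C}f_{n+1}.$$
In the limit, $f\le E_{\mathbb C}f$.

Call $s$ *resting* if $f(s)=g(s)$. Define a positional policy $\pi$ as follows. In a resting state, deactivate all of $C$. In any other state, pick a move $a$ with $f(s)=\beta E_af(s)$ and deactivate every controllable transition other than $a$.

A step of the net is then a mixture of enabled random cells and, in a non-resting state, the move $a$ with weight at least $\rho$. So the states $s_n$ of the run satisfy
$$\mathbb E[f(s_{n+1})\mid s_n]\ge f(s_n)+\rho(\beta^{-1}-1)\,f(s_n)\,\mathbf 1[s_n\text{ is not resting}].$$
Thus $f(s_n)$ is a bounded submartingale and converges almost surely. Moreover, the sum of $f(s_n)$ over the non-resting times is almost surely finite.

Hence either the limit is 0, or eventually $f(s_n)=g(s_n)\le V(\mathit{pl})$. In both cases the limit is at most $V(\mathit{pl})$, so $\mathbb V^\pi\ge f(s_0)$.

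Finally, $f(s_0)$ is at least $\beta^n$ times the value of the stopping problem with $n$ moves, and these values tend to $U$. Let $\beta\to1$ and then $n\to\infty$.

*Fourth inequality.* Fix any policy $\pi$. By purity, each step can be generated by first drawing a move and then executing it. So $\pi$ is a randomised way of choosing moves in the stopping problem.

Draw in advance an infinite sequence of independent outcomes for each random cell. Let $G$ be the following event: for every $0\le i\le|T|$, every uncontrollable transition occurs more than $\Gamma^i$ times among the first $\Gamma^{i+1}$ outcomes of its cell. Each such count is binomial with mean $\mu\ge\rho\Gamma^{i+1}\ge2\Gamma^i$. By Chebyshev's inequality, it is too small with probability at most $4/\mu\le4/(\rho\Gamma)$. Hence $\mathbb P(G)\ge1-\eta$.

An enabled random cell stays enabled until it fires, so almost surely it does fire. Consider a run in $G$ with this property. There are at most $|T|$ cells. So for some $0\le i\le|T|$, no cell has its total number of firings in $(\Gamma^i,\Gamma^{i+1}]$.

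Let $Z$ be the set of places that are eventually empty forever and receive at most $\Gamma^i$ tokens in total, initial tokens included. It contains all places that are never marked. Each transition adjacent to $Z$ fires at most $\Gamma^i<\kappa$ times.

Let $t$ be uncontrollable with a post-place in $Z$. Then $t$ fires at most $\Gamma^i$ times. By $G$, its cell fires fewer than $\Gamma^{i+1}$ times, and hence at most $\Gamma^i$ times. From some point on, the cell is never enabled and its pre-places lose no tokens. One of them therefore stays empty forever. This place has received exactly as many tokens as the cell has fired, so it lies in $Z$.

Thus, from some time on, $Z$ seals the state as required for $U^\kappa$, and $Q=\mathit{pl}$. Stop after $n$ steps and let $n\to\infty$. Fatou's lemma gives
$$U^\kappa\ge\mathbb E^\pi[V(\mathit{pl})\mathbf 1_G]\ge\mathbb V^\pi-\eta. \qquad ∎$$

### A.2 Proof of Lemma 4.3

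We use induction on $d$ and write $v(s)$ for the optimal value from $s$. The *box* is the set of the $b_d$ states in which all counters are below $H_{d-1}$. For $d=0$ it contains every state.

Let $s$ lie outside the box, so that some counter is at least $H_{d-1}$. Delete this counter and its requirements. This cannot lower the unrestricted value. It does not change the value for $H_{d-1}$ moves, because the counter cannot block that early. By induction, $H_{d-1}$ moves from $s$ yield at least $v(s)-d\delta$.

On the box, consider the finite MDP that ends either by stopping, with the usual payoff, or by leaving the box at a state $s'$, with payoff $v(s')$. Its value is at least $v$. As a finite MDP with nonnegative terminal payoffs, it has an optimal positional strategy.

Under this strategy, from each state, either the process never ends or it ends within $b_d$ moves with probability at least $\rho^{b_d}$. So the probability that it ends, but only after more than $b_d\lceil\rho^{-b_d}/\delta\rceil$ moves, is at most
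$$(1-\rho^{b_d})^{\rho^{-b_d}/\delta}\le e^{-1/\delta}\le\delta .$$

Follow this strategy for that many moves. On leaving the box, switch to the best strategy with $H_{d-1}$ moves. This uses at most $H_d$ moves and loses at most $(d+1)\delta$. ∎

### A.3 Proof of Lemma 4.8

For $1\le i\le k$, define
$$w_i=\begin{cases}6B&\text{if }j\text{ divides }i,\\ 6B+r_ir_{i+1}w_{i+1}&\text{otherwise,}\end{cases}\qquad\qquad d_i=w_i-6B .$$
Unfolding the recursion gives at most $j$ terms, each at most $6Bq^2$. Hence $w_i\le Bq^3$.

The round performs the following operations, in any order:

- Earn, $4B$ times, with $3M/2$ iterations each;
- Change$(i)$, $B/q$ times for each $i$;
- Lottery$(i)$, $n_iw_i$ times for each $i$.

The loops of Change and Lottery, including *edge*, are run in full.

We measure all amounts by their worth. The plays of Lottery$(i)$ take stakes $w_i$ from $c_i$ and pay prizes $G_i$ into $c_{i-1}$. Here $n_{i-1}G_i$ is binomial with $n_iw_i$ trials and success probability $(1-\varepsilon)/r_i$. So $\mathbb E[G_i]=(1-\varepsilon)w_i$, and always $G_i\le r_iw_i\le Bq^4$.

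If $j$ does not divide $i$, then $r_{i+1}>2$. The deposits and refunds of Lottery$(i+1)$ then move the amount
$$n_{i+1}w_{i+1}/n_{i-1}=r_ir_{i+1}w_{i+1}=d_i$$
from $c_{i-1}$ to $c_i$. If $j$ divides $i$, there is no such transfer, and $d_i=0$.

In total, each counter loses at most $2Bq^3+5B$ and receives at most $Bq^4+Bq^3+7B$. Both amounts are below $K=Bq^5$. The worth of each counter therefore stays in $[0,2K]$, and no operation blocks.

The net changes are
$$\begin{aligned}
c_0:&\quad -4B-kB/q-d_1+G_1=2B-kB/q+(G_1-w_1),\\
c_i\ (0<i<k):&\quad B/q-w_i+d_i-d_{i+1}+G_{i+1}=B/q+(G_{i+1}-w_{i+1}),\\
c_k:&\quad 6B+B/q-w_k=B/q .
\end{aligned}$$
Suppose $G_i\ge w_i-B/q$ for all $i$. Then no counter has lost anything, and $c_0$ has gained at least $2B-(k+1)B/q\ge1$. Dropping the surplus gives the required state.

It remains to bound the probability that this fails. Since $\varepsilon w_i\le B/(2q)$, the Chernoff bound gives
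$$\mathbb P(G_i<w_i-B/q)\le\exp\Big(-\frac{(n_{i-1}B/(2q))^2}{2n_{i-1}Bq^3}\Big)\le\exp\Big(-\frac{B}{8q^5}\Big)=e^{-q^4/8}.$$
By (1), $k\,e^{-q^4/8}\le e^{-q^3}$. ∎

### A.4 Proof of Lemma 4.10

*Small input.* Between operations, let
$$\Psi=e^{\varepsilon(W-0.6M)}+z,$$
and set $\Psi=0$ if the run blocks.

Consider an Earn whose loop starts with $\bar c_0>M$. Then $c_0<M/2+2K$. By the caps and (1), the operation ends with
$$W\le M/2+2K(k+1)\le0.6M .$$
The first term of $\Psi$ is then at most 1, while $z$ has decreased by 1. So $\Psi$ does not increase. All other operations are covered by Lemma 4.7. Hence $\Psi$ is a nonnegative supermartingale under every strategy.

On input at most $2^{q^2/4}$, we start with $\Psi\le1+2^{q^2/4}$. An output above $M$ requires $W>M$ when the main loop is left, and thus $\Psi\ge e^{0.4q^2}\ge2^{q^2/2}$. By the maximal inequality, this has probability at most $2\cdot2^{-q^2/4}\le2^{-q}$.

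*Large input.* While $c_0\le2K$ we have $\bar c_0\ge3M/2$, so Lemma 4.8 applies. An *attempt* starts in standard state and plays one round to reach $c_0=K+1$. It then repeats Bet, running *edge* in full, until $c_0=K$ or $c_0=3M/2$. In the first case the bank is in standard state again. In the second case we finish with output $3M/2$.

The bets form a gambler's ruin with $\gamma=(1+\varepsilon)/(1-\varepsilon)\le e^{3\varepsilon}$. They succeed with probability
$$\frac{\gamma-1}{\gamma^{3M/2-K}-1}\ge\varepsilon e^{-4.5q^2}\ge2^{-7q^2}.$$

Make up to $2^{8q^2}$ attempts. They use at most $4B\cdot2^{8q^2}\le2^{9q^2}$ input tokens. The probability that some round fails, or that the bets fail in all attempts, is at most
$$2^{8q^2}e^{-q^3}+\exp(-2^{q^2})\le2^{-q}. \qquad ∎$$

### A.5 Proof of Theorem 5.2

Take a deterministic two-counter machine that starts with zero counters and empties them before halting. Fix an integer $L\ge180/\eta$. The program has probed counters $x_1$, $x_2$ and $\mathit{debt}$. All its other counters are ordinary, so the net has three mixed cells.

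A *claim* on $x$ decrements $\mathit{budget}$ and runs probe$(x)$. On success it adds 3 to $\mathit{credit}$, and on failure it adds 9 to $\mathit{debt}$. The claim is *true* if $x=0$.

A *pass* first makes a claim on each of $x_1$ and $x_2$. It then simulates the machine from its initial state to its halting state, with a claim at each zero branch. Finally it adds 1 to $\mathit{credit}$.

The program has four phases.

1. By running a loop, choose $a\ge1$ and set $\mathit{debt}$ to exactly $La$. Weakly compute $a^2$ into $\mathit{budget}$.
2. Perform any number of passes.
3. Decrement $\mathit{credit}$ and $\mathit{debt}$ together any number of times.
4. Probe $\mathit{debt}$ $L$ times, counting successes in the finite control. Accept if at least $17L/24$ probes succeed.

In phase 4, center each success indicator at its conditional expectation. The centered sum has second moment at most $L/4$. The threshold $17/24$ is at distance $1/24$ from both $2/3$ and $3/4$. By Lemma 5.1 and Chebyshev's inequality, every policy accepts with probability at most $144/L$ if $\mathit{debt}>0$. Likewise, some policy accepts with probability at least $1-144/L$ if $\mathit{debt}=0$.

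Now fix a policy and condition on the history of phase 1. Let $X_i\in\{3,-9\}$ be the gain of the $i$-th claim, where an unfinished probe counts as a failure. Let $\mu_i$ be its conditional expectation at the start of the probe. If there is no $i$-th claim, put $X_i=\mu_i=0$. By Lemma 5.1, always $\mu_i\le0$, and $\mu_i\le-1$ for a false claim.

The sum $D=\sum_{i\le a^2}(X_i-\mu_i)$ consists of martingale differences of conditional variance at most 36. Hence
$$\mathbb P(|D|\ge La)\le36/L^2 .$$
If phase 2 ends after $p$ passes, then
$$\mathit{credit}-\mathit{debt}=-La+p+\sum_i\mu_i+D .$$

Suppose the machine never halts. Then every completed pass contains a false claim, so $p+\sum_i\mu_i\le0$. The debt can be cleared only if $D\ge La$. The value is therefore at most $36/L^2+144/L\le\eta$.

Suppose the machine halts, and a faithful pass makes $h$ claims. Choose $a=2Lh$ and make $2La$ faithful passes with optimal probes. These use exactly $a^2$ claims, all with $\mu_i=0$. Then $\mathit{credit}-\mathit{debt}=La+D$, so the debt can be cleared with probability at least $1-36/L^2$. The value is therefore at least $1-36/L^2-144/L\ge1-\eta$.

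An algorithm that distinguishes the two cases would decide the halting problem. ∎
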